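# Instance-Wise Convergence Rates for Offline RLHF with Arbitrary Reward Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline reinforcement learning from human feedback (RLHF) with pairwise comparisons. Chen and Tan showed that, for linear rewards and finitely many prompts, the simple regret decays exponentially on every consistent instance. We determine what is possible for an arbitrary reward model on a countable prompt space, such as the set of all strings. We introduce a *hardness profile*, built from suboptimality gaps and the divergences of finitely many comparisons. A subexponential rate is achievable on every instance if and only if the model is a countable union of pieces whose profiles decay at that rate. For fast rates, the same criterion is exact when there is no distribution shift. We also characterize exponential convergence. For linear rewards it is possible exactly when finitely many policies suffice. Already in dimension two, each of the rates $e^{-n^\alpha}$ ($0<\alpha<1$) and $n^{-\beta}$ ($\beta\ge1/2$) is optimal for some feature map. The characterization extends to MDPs with unknown transitions, and pure differential privacy does not change it in the comparison setting.

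## 1 Introduction

RLHF replaces a hand-written reward by one inferred from human comparisons (Christiano et al. 2017). It has become a standard step in aligning language models (Ouyang et al. 2022). In the offline version, the learner receives $n$ logged comparisons and must choose an action for every state.

Most guarantees for this problem are worst-case bounds of order $n^{-1/2}$. Chen and Tan (2024) asked how quickly the regret falls when the instance is held fixed and only $n$ grows. For linear rewards on a finite state space they obtained $\exp(-\Omega(n/H))$, where the hardness $H$ scales with the inverse squared suboptimality gaps.

The states of a language model, however, are arbitrary strings. The gaps can accumulate at zero, so that $H=\infty$, and the reward model is rarely linear. This leaves the underlying question open: *given a reward model, which rates of convergence can be guaranteed on every instance?* We answer it with a necessary and sufficient condition. Even for linear rewards, the answer has several regimes.

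| Linear reward model | What can be guaranteed on every instance |
|---|---|
| Finitely many policies suffice | $e^{-n}$ |
| Countably many suffice, but not finitely many | Every $e^{-o(n)}$, but not $e^{-n}$ |
| Ties accumulate on a Cantor set | Any prescribed $e^{-n^\alpha}$ or $n^{-\beta}$, $\beta\ge 1/2$, can be optimal |
| Ties are dense in an open set | $n^{-1/2}$ is optimal |

### 1.1 Related Works

**Preference-Based RL:** Zhu, Jordan, and Jiao (2023) and Zhan et al. (2024) give worst-case bounds for linear and general rewards. After Chen and Tan (2024), Kang (2026) proved exponential convergence for compact nonlinear classes in which every member has a uniform margin. In both exponential results, finitely many policies suffice. We assume neither compactness nor a margin.

**Universal Rates:** Our notion of an achievable rate is that of Bousquet et al. (2021). They found three possible rates for realizable binary classification, and Hanneke and Moran (2026) found four for agnostic classification. Attias et al. (2024) showed that infinitely many rates occur in regression. In our problem, reward magnitudes determine both the information in the labels and the cost of a mistake, so a criterion based only on the optimal policies cannot determine the rate.

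**Differential Privacy:** Chen and Tan (2024) preserve their exponent under approximate differential privacy (DP) for labels. Li et al. (2026) preserve near-exponential rates under pure DP in language identification.

### 1.2 Our Contributions

1. We characterize the achievable subexponential rates of every reward model (Theorem 4.4). Our algorithm RL-SIEVE attains each of them.
2. We show that distribution shift costs at most a factor $n$, for every model (Theorem 4.5). For rates such as $e^{-n^\alpha}$, the characterization is therefore also exact without shift.
3. We characterize exponential and near-exponential convergence, show that analytic parametric models always achieve $n^{-1/2}$, and establish the table above (Section 5).
4. We extend the characterization to unknown transitions, a setting that Chen and Tan left open, and to pure DP for entire records (Sections 6 and 7).

All proofs are in the appendix.

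## 2 Preliminaries and Problem Setup

Let $\mathcal S$ be a countable set of states and let $\mathcal A=\{1,\dots,A\}$. A *reward model* consists of a Polish space $\Theta$ and rewards $r_\theta(s,a)\in[-L,L]$ that are continuous in $\theta$. Borel dependence is enough, after refining the topology (Kechris 1995, Theorem 13.11).

The gaps are $\Delta_\theta(s,a)=\max_b r_\theta(s,b)-r_\theta(s,a)$. The *simple regret* of a policy $\pi:\mathcal S\to\mathcal A$ is
$$\mathrm{Reg}_{\rho,\theta}(\pi)=\sum_s\rho(s)\Delta_\theta(s,\pi(s)).$$
A policy is *optimal* for $\theta$ if all its gaps vanish. A set of policies *suffices* if it contains an optimal policy for every $\theta$.

The distribution $\rho$ lies in a known nonempty family $\mathcal P$ of strictly positive distributions, closed under countable mixtures. The two main cases are a single known $\rho$ and the family $\mathcal P_{\rm all}$ of all strictly positive distributions. Put
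$$\ell_\theta(\pi)=\sup_{\rho\in\mathcal P}\mathrm{Reg}_{\rho,\theta}(\pi).$$
For $\mathcal P_{\rm all}$, this equals $\sup_s\Delta_\theta(s,\pi(s))$.

Let $\mathcal E=\{e_1,e_2,\dots\}\subseteq\mathcal S\times\mathcal A^2$ be the comparisons that can be logged. If $\mathcal E$ is finite, larger indices are ignored. The label of $e_i=(s,a,b)$ has the Bradley–Terry–Luce (BTL) law $p_i(\theta)$, which is Bernoulli with log-odds $r_\theta(s,a)-r_\theta(s,b)$.

A *table* is any sequence $q=(q_i)$ of label distributions, for example $p(\theta)=(p_i(\theta))$. Tables form a compact metrizable space under coordinatewise convergence. We write $\|q_i-q_i'\|$ for the largest difference in the probability of a label, and $|q-q'|_m=\max_{i\le m}\|q_i-q'_i\|$.

A *design* $N$ is a strictly positive distribution on $\mathcal E$, and an *instance* is $v=(\rho,N,\theta)$. As in Chen and Tan (2024), $N$ need not be related to $\rho$. The dataset consists of $n$ independent draws from $N$, together with their labels. A possibly randomized algorithm maps it to a policy $\hat\pi$, and we write $\mathrm{Reg}_n(v)=\mathbb E_v[\mathrm{Reg}_{\rho,\theta}(\hat\pi)]$.

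**Assumption 2.1 (Consistency).** If $p(\theta_k)\to p(\theta)$, then $\Delta_{\theta_k}\to\Delta_\theta$ pointwise.

This holds if the comparisons at each state connect all actions. It also holds for the *linear model*, by which we mean the following. The space $\Theta$ is the closed unit ball of $\mathbb R^d$, $r_\theta(s,a)=\langle\phi(s,a),\theta\rangle$, and every $\phi(s,a)-\phi(s,b)$ lies in the span of the differences indexed by $\mathcal E$. The last requirement is the consistency condition of Chen and Tan.

**Definition 2.2 (Achievable Rate).** A *rate* is a nonincreasing function $R:(0,\infty)\to(0,\infty)$ that tends to zero. It is *subexponential* if $t^{-1}\log R(t)\to0$. Write $f\lesssim g$ if, for some $C$, we have $f(t)\le Cg(t/C)$ for all large $t$.

The rate $R$ is *achievable* if one algorithm satisfies $\mathrm{Reg}_n(v)\lesssim R$ for every instance $v$, where the constants may depend on $v$. It is *optimal* if, in addition, $R\lesssim R'$ for every achievable $R'$.

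With infinitely many states, the usual worst-case guarantee is incompatible with fast convergence.

**Proposition 2.3 (Impossibility Result).** Consider the linear model with $\mathcal S=\{1,2,\dots\}$, $A=2$, $\phi(s,1)=(1,1/s)$ and $\phi(s,2)=0$. Fix a design $N$. Suppose an algorithm satisfies $\mathrm{Reg}_n(\rho,N,\theta)\le C\sqrt{\log n/n}$ for all $n\ge2$, $\rho\in\mathcal P_{\rm all}$ and $\theta$. Then its regret on one fixed instance is at least $n^{-C'}$ for all large $n$.

In this example the threshold policies suffice, so Theorem 5.1 will show that every subexponential rate is achievable. A different algorithmic principle is therefore needed.

## 3 The Proposed Algorithm: RL-SIEVE

We first define the quantity that takes the place of $H$.

**Definition 3.1 (Hardness Profile).** For $K\subseteq\Theta$ and $m\ge1$, let $D_m(q,\theta)=\max_{i\le m}\mathrm{KL}(q_i\|p_i(\theta))$ and
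$$\Psi_{K,m}(t)=\sup_q\ \min_\pi\ \sup_{\theta\in K}\ \ell_\theta(\pi)\,e^{-tD_m(q,\theta)}.$$
The set $K$ is *$R$-easy* if $\Psi_{K,m}\lesssim R$ for some finite $m$.

The profile is the value of a game. An adversary announces empirical preferences $q$ on $m$ comparisons, and the learner replies with a policy. The adversary then names a parameter. It collects the loss, discounted by roughly the probability that this parameter would produce $q$ from $t$ samples.

The minimum is attained, because the objective is lower semicontinuous on the compact space $\mathcal A^{\mathcal S}$. The profile increases with $K$ and decreases with $m$ and $t$. It vanishes if $K$ has a common optimal policy. Whether $K$ is $R$-easy does not depend on the ordering of $\mathcal E$.

RL-SIEVE takes an ordered cover of $\Theta$. It commits to the first piece that the data have not refuted, and then plays the game on that piece. Below, $\bar K$ is the set of $\theta$ such that $p(\theta)$ lies in the closure of $p(K)$.

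> **Algorithm 1: RL-SIEVE**
>
> **Input:** The dataset, a rate $R$, sets $K_1,K_2,\dots$ covering $\Theta$, and integers $m_1,m_2,\dots$
>
> 1. Compute the empirical frequency $\hat N_i$ and the empirical label law $\hat p_i$ of each $e_i$. Take $\hat p_i$ uniform if $\hat N_i=0$.
> 2. Set $g(n)=\log\big((n+1)(1+1/R(n))\big)$ and $\eta_n=(g(n)/n)^{1/4}$. Call $\theta$ *plausible* if $\hat N_i\|\hat p_i-p_i(\theta)\|\le\eta_n$ for all $i\le n$.
> 3. Let $j$ be the first index such that $\bar K_j$ contains a plausible parameter, or $j=1$ if there is none.
> 4. With $m=m_j$ and $T_m=\frac n4\min_{i\le m}\hat N_i$, return
> $$\hat\pi\in\arg\min_\pi\ \sup_{\theta\in\bar K_j}\ell_\theta(\pi)e^{-T_mD_m(\hat p,\theta)}.$$

The algorithm is information-theoretic, and we make no claim about its running time.

### 3.1 Upper Bound of RL-SIEVE

**Theorem 3.2 (Instance-Wise Upper Bound).** Let $R$ be subexponential, and suppose $\Psi_{K_j,m_j}\lesssim R$ for every $j$. Then RL-SIEVE satisfies, on every instance,
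$$\mathrm{Reg}_n(v)\le\mathbb E_v[\ell_\theta(\hat\pi)]\lesssim R.$$

No logarithmic factor is paid for choosing the piece. The true table lies at a positive distance from all pieces that precede its own, so Step 3 can use a very generous threshold.

## 4 Instance-Wise Lower Bound

We use two lemmas. The first is a change of measure whose reference table need not belong to the model. Write $\mathrm{KL}_N(q,\theta)=\sum_iN_i\mathrm{KL}(q_i\|p_i(\theta))$.

**Lemma 4.1.** Fix an algorithm, $n$, a table $q$ and any distribution $N$ on $\mathcal E$. There is a policy $\pi^\circ$ such that, for all $\rho$ and $\theta$,
$$\mathrm{Reg}_n(\rho,N,\theta)\ge2^{-A}e^{-An\,\mathrm{KL}_N(q,\theta)}\,\mathrm{Reg}_{\rho,\theta}(\pi^\circ).$$

The second lemma turns hard instances that vary with $n$ into one fixed hard instance. A *portion* of a set $F$ is a nonempty relatively open subset of it.

**Lemma 4.2.** Fix an algorithm, a design $N$, a rate $R$ and a nonempty closed $F\subseteq\Theta$. Let
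$$W_U(n)=\sup_{\theta\in U,\ \rho\in\mathcal P}\mathrm{Reg}_n(\rho,N,\theta).$$
Suppose $W_U\lesssim R$ fails for every portion $U$ of $F$. Then there is $\rho\in\mathcal P$ such that $\{\theta\in F:\mathrm{Reg}_n(\rho,N,\theta)\lesssim R\}$ is meagre in $F$. In particular, it is not all of $F$.

An *$R$-obstruction* is a nonempty closed set that has no $R$-easy portion.

**Theorem 4.3 (Instance-Wise Lower Bound).** Let $R$ be any rate, and let $F$ be an $R$-obstruction. There is a design $N$ with the following property. For every algorithm there is $\rho\in\mathcal P$ such that $\mathrm{Reg}_n(\rho,N,\theta)\lesssim R$ fails for all $\theta\in F$ outside a meagre subset of $F$.

The two bounds match, which gives our main result.

**Theorem 4.4 (Characterization).** For every reward model and every subexponential rate $R$, the following are equivalent.

(a) $R$ is achievable.

(b) $\Theta$ is a countable union of $R$-easy sets.

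(c) There is no $R$-obstruction.

For example, let $\Theta=[-L,L]^{\mathcal S\times\mathcal A}$ with $\mathcal S$ infinite. Every portion of $\Theta$ leaves unconstrained some state that the first $m$ comparisons do not involve. Its profile is therefore bounded away from zero, and no rate is achievable.

The design in Theorem 4.3 may be far from $\rho$. The next result shows that this does not matter for fast rates. Let $\mathcal P=\mathcal P_{\rm all}$, and let $\mathcal E$ consist of all $(s,a,b)$ with $a<b$. Call an instance *on-distribution* if $N(s,a,b)=\rho(s)/\binom A2$.

**Theorem 4.5 (No Distribution Shift).** Suppose that, for each $\rho$, some algorithm attains the rate $R$ on all on-distribution instances with that $\rho$. Then every subexponential rate $\tilde R$ with $tR(t)\lesssim\tilde R$ is achievable.

In particular, let $R$ be subexponential with $tR(t)\lesssim R$. Then condition (b) also characterizes achievability on on-distribution instances. This covers $e^{-\log^2 t}$, $e^{-t^\alpha}$ and $e^{-t/\log t}$.

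## 5 Exponential and Intermediate Rates

At the exponential rate, choosing a piece is no longer free, and a stronger condition is needed.

**Theorem 5.1 (Exponential and Near-Exponential Convergence).**

(a) The rate $e^{-t}$ is achievable if and only if each $\theta$ can be assigned a neighbourhood $V_\theta$ of $p(\theta)$ such that, for every table $q$, the set $\{\theta:q\in V_\theta\}$ has a common optimal policy. This holds whenever finitely many policies suffice.

(b) Every subexponential rate is achievable if and only if countably many policies suffice.

Both conditions remain necessary when $\rho$ and $N$ are fixed and known.

The next result applies, for example, to networks with analytic activations acting on bounded embeddings.

**Theorem 5.2 (Analytic Reward Models).** Let $\Theta$ be a Polish subspace of an open set $\Omega\subseteq\mathbb R^d$. Suppose that on $\Omega$ the rewards are real-analytic, they are locally Lipschitz uniformly in $(s,a)$, and $p(\theta)$ determines $\Delta_\theta$.

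(a) The rate $t^{-1/2}$ is achievable.

(b) If an $R$-obstruction exists, then for *every* design $N$, no algorithm attains $R$ on all instances with that design.

The parameter need not be identifiable, and the Fisher information may be singular.

**Theorem 5.3 (Linear Rewards).** In the linear model:

(a) The rate $e^{-t}$ is achievable if and only if finitely many policies suffice.

(b) Suppose some open ball in $\Theta$ has no portion with a common optimal policy. Then $t^{-1/2}$ is optimal.

(c) Let $\mathcal P=\mathcal P_{\rm all}$. For every nondecreasing $\lambda:(0,1]\to(0,1]$, there is a feature map with $d=A=2$ whose optimal rate is
$$R_\lambda(t)=\sup_{0<u\le1}u\lambda(u)e^{-tu^2}.$$

The lower bounds hold for every fixed design.

The condition in (b) holds if $A=2$, $d\ge2$, and the directions of $\phi(s,1)-\phi(s,2)$ are dense in an open subset of the sphere. Any model as in Theorem 5.2 that contains such a linear submodel, for instance through its last layer, also has optimal rate $t^{-1/2}$.

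In (c), the choice $\lambda(u)=u^{2\beta-1}$ gives $t^{-\beta}$, and $\lambda(u)=\exp(-u^{-2\alpha/(1-\alpha)})$ gives $e^{-t^\alpha}$. Both statements hold up to $\lesssim$ in each direction.

## 6 Extension to MDPs with Unknown Transitions

Fix a discount $\gamma\in(0,1)$. Each pair $(s,a)$ has a known finite set of possible successors. The transition probabilities depend continuously on $\theta$ and may vanish. An element of $\mathcal E$ is now one of two kinds:

- a pair $(s,a)$, whose label is the next state;
- a pair of finite trajectory segments, with a BTL label based on their total rewards.

We take $\Delta_\theta=V^*_\theta-Q^*_\theta$ and $\mathcal P=\mathcal P_{\rm all}$, and impose Assumption 2.1 for these gaps. The regret is $\sum_s\rho(s)(V_\theta^*(s)-V^\pi_\theta(s))$.

Segment comparisons are included because the within-state span condition is not enough in an MDP. Adding a constant to all rewards at one state leaves within-state comparisons unchanged, but it can change the optimal policy.

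**Theorem 6.1 (Characterization for MDPs).** Theorem 4.4 holds in this setting. If finitely many policies suffice, as in every finite MDP, then $e^{-t}$ is achievable.

## 7 Extension to Pure Differential Privacy

We return to the setting of Section 2. An algorithm is *$\varepsilon$-DP* if replacing one record changes the probability of any set of outputs by a factor of at most $e^\varepsilon$. A record includes the state, both actions and the label.

**Theorem 7.1 (Privacy Preserves the Rate).** Let $\varepsilon>0$, and let $R$ be subexponential or equal to $e^{-t}$. If $R$ is achievable, then it is achievable by an $\varepsilon$-DP algorithm, with constants that also depend on $\varepsilon$.

## 8 Related Works Beyond Preference-Based RL

**Testing and Topology.** Keeping the first hypothesis that has not been refuted goes back to Hodges' superefficient estimator and to Cover (1973). Dembo and Peres (1994) used Baire category to relate testing with finitely many errors to covers by closed sets. Theorem 4.4 is a quantitative result in that tradition. Lower bounds on a single fixed instance were studied by Antos and Lugosi (1998). Høgsgaard, Rebeschini, and Wegel (2026) obtain near-exponential rates for countable regression classes and compare universal with uniform guarantees.

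**Moduli and Geometry.** The hardness profile is related to the modulus of continuity of Donoho and Liu (1991), and to the divergence-penalized games of Foster et al. (2021) and Mao and Zhang (2024). Those games subtract a divergence from the loss. Ours discounts the loss multiplicatively, which keeps it sharp at exponentially small regret. Theorem 5.2 parallels the pointwise $n^{-1/2}$ rate for singular mixtures (Heinrich and Kahn 2018). The proof of Theorem 5.3(a) is in the spirit of Klee's (1959) local criterion for polyhedra.

## 9 Concluding Remarks

The achievable subexponential rates of offline RLHF are determined by how the reward model splits into pieces that finitely many comparisons can resolve. For linear rewards, exponential convergence on every instance requires a finite set of sufficient policies, and a continuum of optimal rates separates it from $n^{-1/2}$.

Our results do not optimize the instance-dependent constants. For polynomial rates on on-distribution instances, Theorem 4.5 leaves a factor of $n$. Closing that gap for nonparametric models and allowing infinite action sets remain open.

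# Technical Appendix

## A Useful Facts

To cover Section 6, let $e_i$ have $k_i<\infty$ possible labels, and put $T_m=n\min_{i\le m}\hat N_i/(2k_i)$. For comparisons $k_i=2$, which agrees with Algorithm 1. Let $B$ bound all gaps, and set $0\cdot\infty=0$. Datasets form a countable set, so no measurability issue arises in defining algorithms.

If a bounded sequence satisfies $f\lesssim R$, then for some integer $k$,
$$f(n)\le kR(n/k)\quad\text{for all }n\ge1.\tag{1}$$

Data processing gives $\mathrm{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2$ for every event $E$. Hence
$$Q(E)\ge1/A\quad\Longrightarrow\quad P(E)\ge2^{-A}e^{-A\,\mathrm{KL}(Q\|P)}.\tag{2}$$

In the setting of Section 2, put $\kappa=4e^{2L}$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$2\|q_i-p_i(\theta)\|^2\le\mathrm{KL}(q_i\|p_i(\theta))\le\kappa\|q_i-p_i(\theta)\|^2.\tag{3}$$
Each log-odds is a difference of two gaps, so also
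$$\|p_i(\theta)-p_i(\theta')\|\le\|\Delta_\theta-\Delta_{\theta'}\|_\infty.\tag{4}$$

**Lemma A.1.** There are $C,c>0$ such that, on every instance, for all $i\le n$, $u>0$ and $m\ge1$:

- **(F1)** $\mathbb P(\hat N_i<N_i/2)\le Ce^{-cnN_i^2}$.
- **(F2)** $\mathbb P(\hat N_i\|\hat p_i-p_i(\theta)\|>u)\le Ce^{-cnu^2}$.
- **(F3)** $\sup_{n\ge m}\mathbb E\,e^{T_mD_m(\hat p,\theta)}<\infty$.

*Proof.* (F1) is Hoeffding's inequality.

Condition on $n_i=n\hat N_i>0$. The empirical distribution function of $n_i$ samples has uniform error above $x$ with probability at most $2e^{-2n_ix^2}$ (Massart 1990). Thus $\mathbb P(\|\hat p_i-p_i(\theta)\|>x\mid n_i)\le2e^{-n_ix^2/2}$. Taking $x=un/n_i$ proves (F2).

For (F3), let $h(a,b)=a\log(a/b)-a+b\ge0$. Then $\mathrm{KL}(q\|p)=\sum_yh(q(y),p(y))$, and the binary divergence is $\mathrm{kl}(a,b)=h(a,b)+h(1-a,1-b)$. Therefore
$$\mathrm{KL}(\hat p_i\|p_i(\theta))\le\sum_y\mathrm{kl}\big(\hat p_i(y),p_i(\theta)(y)\big).$$
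By Chernoff's bound, each summand exceeds $2x/n_i$ with conditional probability at most $2e^{-2x}$. Hence $\mathbb P(T_mD_m(\hat p,\theta)>x)\le2e^{-2x}\sum_{i\le m}k_i$. Integrating against $e^x$ proves (F3). ∎

## B Proof of Proposition 2.3

Let $\theta^*=(0,1/2)$ and $\rho(s)\propto s^{-2}$. For large $n$, put $s=\lfloor\sqrt{n/\log n}/(4C)\rfloor$ and $\theta'=(-1/s,1/2)$.

Under $\theta'$, action 1 at state $s$ has gap $1/(2s)\ge2C\sqrt{\log n/n}$. Apply the assumed bound to state distributions that concentrate on $s$. This gives $\mathbb P_{\theta'}(\hat\pi(s)=2)\ge1/2$.

By (3) and (4), the divergence between the two dataset laws is $O(n/s^2)=O(\log n)$. Then (2) gives $\mathbb P_{\theta^*}(\hat\pi(s)=2)\ge n^{-O(1)}$. Under $\theta^*$ this mistake costs $\rho(s)/(2s)\ge n^{-O(1)}$. ∎

## C Proof of the Upper Bound

**Proof of Theorem 3.2.** We first show that $\Psi_{\bar K,m}(t)=\Psi_{K,m}(t)$ for $t>0$. Suppose $\theta_k\in K$ and $p(\theta_k)\to p(\theta)$. Assumption 2.1 and dominated convergence give $\mathrm{Reg}_{\rho,\theta_k}(\pi)\to\mathrm{Reg}_{\rho,\theta}(\pi)$. Also $e^{-tD_m(q,\theta_k)}\to e^{-tD_m(q,\theta)}$. The supremum over $(\theta,\rho)$ in the profile is therefore unchanged.

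Fix an instance, and let $j$ be the least index with $\theta\in\bar K_j$. The table $p(\theta)$ lies outside the closure of $p(\bar K_1\cup\dots\cup\bar K_{j-1})$. So there are $M\ge m_j$ and $u>0$ such that
$$|p(\theta')-p(\theta)|_M\ge u\quad\text{for all }\theta'\in\bar K_1\cup\dots\cup\bar K_{j-1}.$$

Let $\nu=\min_{i\le M}N_i$. Let $G$ be the event that $\theta$ is plausible and $\hat N_i\ge N_i/2$ for all $i\le M$.

Since $R$ is subexponential, $\eta_n\to0$. Moreover, $n\eta_n^2=g(n)/\eta_n^2$. By (F1) and (F2), for all large $n$,
$$\mathbb P(G^c)\le CMe^{-cn\nu^2}+Cn\,e^{-cg(n)/\eta_n^2}\le R(n).$$

Now let $n\ge M$ be so large that $u\nu/2>2\eta_n$. On $G$, each $\theta'$ in an earlier piece has an index $i\le M$ with
$$\hat N_i\|\hat p_i-p_i(\theta')\|\ge u\nu/2-\eta_n>\eta_n.$$
Step 3 therefore selects $j$.

Write $m=m_j$. On $G$ we have $T_m\ge c'n$ for some $c'>0$, and the choice of $\hat\pi$ gives
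$$\ell_\theta(\hat\pi)\le\Psi_{K_j,m}(T_m)\,e^{T_mD_m(\hat p,\theta)}\le\Psi_{K_j,m}(c'n)\,e^{T_mD_m(\hat p,\theta)}.$$
By (F3), $\mathbb E[\ell_\theta(\hat\pi)]\le C'\Psi_{K_j,m}(c'n)+BR(n)\lesssim R$. ∎

## D Proofs of the Lower Bounds and the Characterization

Given a nonempty closed set $F$, let $U_1,U_2,\dots$ list a countable base of portions of $F$, with each member appearing infinitely often.

**Proof of Lemma 4.1.** Let $Q$ be the law of the experiment when comparisons are drawn from $N$ and labels from $q$. Let $\pi^\circ(s)$ be a most likely value of $\hat\pi(s)$ under $Q$. The divergence from $Q$ to the law under $\theta$ is $n\mathrm{KL}_N(q,\theta)$. Apply (2) to the event $\{\hat\pi(s)=\pi^\circ(s)\}$, multiply by $\rho(s)\Delta_\theta(s,\pi^\circ(s))$, and sum over $s$. ∎

We record one consequence. Suppose $\sum_{l>m}N_l\le1/(2n)$. With probability at least $1/2$, all $n$ comparisons lie among the first $m$. Conditionally on this event, they are independent draws from the normalized restriction of $N$. So for each $q$, Lemma 4.1 gives a policy $\pi^\circ$ such that, for all $\rho$ and $\theta$,
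$$\mathrm{Reg}_n(\rho,N,\theta)\ge2^{-A-1}e^{-AnD_m(q,\theta)}\,\mathrm{Reg}_{\rho,\theta}(\pi^\circ).\tag{5}$$

**Proof of Lemma 4.2.** Choose $n_i$, $\theta_i\in U_i$ and $\rho_i\in\mathcal P$ with $\mathrm{Reg}_{n_i}(\rho_i,N,\theta_i)>4^iR(n_i/i)$. Put $\rho=\sum_i2^{-i}\rho_i\in\mathcal P$. The law of $\hat\pi$ does not depend on $\rho$, so
$$\mathrm{Reg}_{n_i}(\rho,N,\theta_i)>2^iR(n_i/i).$$

Define
$$Z_k=\{\theta\in F:\mathrm{Reg}_n(\rho,N,\theta)\le kR(n/k)\text{ for all }n\}.$$
The expected regret is continuous in $\theta$ by dominated convergence, so $Z_k$ is closed. It omits $\theta_i$ for every $i\ge k$, so it contains no portion of $F$. By (1), the set in the lemma is $\bigcup_kZ_k$, which is therefore meagre. By Baire's theorem it is not all of $F$. ∎

By (1), the hypothesis of Lemma 4.2 holds whenever there are $c>0$ and integers $n_i$ such that
$$W_{U_i}(n_i)\ge c\,i\,R(n_i/i)\quad\text{for all }i.\tag{6}$$

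**Proof of Theorem 4.3.** The set $U_i$ is not $R$-easy, and its profiles are nonincreasing. Hence there is an integer $n_i\ge1$ with
$$\Psi_{U_i,i}(An_i)>iR(n_i/i).$$
Put $N_l=2^{-l}/\max_{i<l}n_i$ for $l\ge2$, and give the remaining mass to $e_1$. Then $\sum_{l>i}N_l\le1/(2n_i)$ for every $i$.

Apply (5) with $m=i$ and $n=n_i$. Take the supremum over $\rho$ and $\theta\in U_i$, bound the result below by the minimum over policies, and take the supremum over $q$. For every algorithm this gives
$$W_{U_i}(n_i)\ge2^{-A-1}\Psi_{U_i,i}(An_i).$$
Thus (6) holds, and Lemma 4.2 applies. ∎

**Proof of Theorem 4.4.** Theorem 3.2 gives (b)⇒(a), and Theorem 4.3 gives (a)⇒(c).

For (c)⇒(b), let $O$ be the union of all open sets that are countable unions of $R$-easy sets. By second countability, $O$ is itself such a countable union. Suppose $F=\Theta\setminus O$ is nonempty. By (c), there is an open set $W$ such that $W\cap F$ is nonempty and $R$-easy. Then $W=(W\cap O)\cup(W\cap F)$ is a countable union of $R$-easy sets. Hence $W\subseteq O$, a contradiction. ∎

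**Proof of Theorem 4.5.** Suppose $\tilde R$ is not achievable. By Theorem 4.4 there is an $\tilde R$-obstruction $F$. The set $\mathcal S$ is infinite, since otherwise finitely many sets with zero profile would cover $\Theta$.

Identify $\mathcal S$ with $\{1,2,\dots\}$ and list $\mathcal E$ state by state. A policy can be chosen separately at each state, so
$$\Psi_{U,m}(t)=\sup_q\ \sup_s\ \min_a\ \sup_{\theta\in U}\Delta_\theta(s,a)e^{-tD_m(q,\theta)}.$$

We construct $\rho$ in stages, starting from $b_1=1$ and $n_0=0$. Before stage $i$, the masses of states $2,\dots,b_i$ have been fixed. Let $\mu_i$ be the minimum of these masses and $2^{-i-2}$, and let $m_i=b_i\binom A2$.

The set $U_i$ is not $\tilde R$-easy, and $tR(t)\lesssim\tilde R$. Hence there are $n_i>n_{i-1}$, a table $q$ and a state $s_i$ such that
$$\min_a\sup_{\theta\in U_i}\Delta_\theta(s_i,a)e^{-An_iD_{m_i}(q,\theta)}>\frac{i\,n_i}{\mu_i}R(n_i/i).$$

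Put $b_{i+1}=\max(b_i+1,s_i)$. Distribute total mass $2^{-i-1}/n_i$ over the states $b_i+1,\dots,b_{i+1}$. Give each of them positive mass, and give at least half of the total to $s_i$ if it is among them. After all stages, state 1 receives the remaining mass, which is at least $1/2$.

By construction, $\rho(s_i)\ge\mu_i/n_i$, and the states beyond $b_i$ have total mass at most $1/(2n_i)$. Take the on-distribution design for $\rho$. Then (5) yields (6) for every algorithm, with $\{\rho\}$ in place of $\mathcal P$. By Lemma 4.2, no algorithm attains $R$ for this $\rho$, a contradiction. ∎

## E Proofs for Section 5

### E.1 Proof of Theorem 5.1

**(a), sufficiency.** Output a policy that is optimal for all $\theta$ with $\hat p\in V_\theta$. Each $V_\theta$ contains a set $\{q:|q-p(\theta)|_m\le u\}$ with $u>0$. By (F1) and (F2), $\hat p$ falls outside this set with exponentially small probability. Otherwise the regret is zero.

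**(a), necessity.** Fix $\rho$ and $N$, and suppose $\mathrm{Reg}_n(\rho,N,\theta)\le C_\theta e^{-c_\theta n}$ for all $\theta$. Define
$$V_\theta=\{q:\mathrm{KL}_N(q,\theta)<c_\theta/(2A)\}.$$
This set is open, because the divergences are continuous in $q$ and uniformly bounded by (3).

Given $q$, let $\pi_n^\circ$ be the policies from Lemma 4.1, and let $\pi$ be a pointwise limit of a subsequence. If $q\in V_\theta$, then $\mathrm{Reg}_{\rho,\theta}(\pi^\circ_n)\le2^AC_\theta e^{-c_\theta n/2}\to0$. Hence $\pi$ is optimal for every such $\theta$.

**(a), finitely many policies.** Suppose $\pi_1,\dots,\pi_J$ suffice. Let $X_j$ be the closure of $\{p(\theta):\pi_j\text{ is optimal for }\theta\}$. By Assumption 2.1, $p(\theta)\in X_j$ implies that $\pi_j$ is optimal for $\theta$.

Fix a metric on tables. Let $V_\theta$ be the open ball about $p(\theta)$ whose radius is half the least distance to a set $X_j$ not containing $p(\theta)$. If there is no such set, take the whole space. For each $q$, choose a set $X_j$ nearest to $q$. It contains $p(\theta)$ whenever $q\in V_\theta$, so $\pi_j$ is the required common policy.

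**(b), sufficiency.** Countably many policies give a countable cover by sets with zero profile. Apply Theorem 3.2.

**(b), necessity.** Suppose no countable set of policies suffices. Remove from $\Theta$ all open sets on which countably many policies suffice. As in the proof of Theorem 4.4, what remains is a nonempty closed set $F$, no portion of which has a common optimal policy.

Fix $\rho$ and $N$. For each basic portion $U$, choose $\theta_U\in U$ and put
$$w_U(n)=2^{-A}\min_\pi\sup_{\theta\in U}\mathrm{Reg}_{\rho,\theta}(\pi)\,e^{-An\,\mathrm{KL}_N(p(\theta_U),\theta)}.$$
By Lemma 4.1, $W_U\ge w_U$ for every algorithm, with $\mathcal P=\{\rho\}$.

For $\delta>0$, the set $\{\theta\in U:\mathrm{KL}_N(p(\theta_U),\theta)<\delta\}$ is a portion of $F$. So there is a state at which no action is optimal throughout this set. It follows that $w_U(n)\ge c_\delta e^{-A\delta n}$ for some $c_\delta>0$. Thus $\log(1/w_U(n))=o(n)$.

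Starting from $h_0=t_0=0$, choose $n_i$ recursively and set
$$t_i=n_i/i,\qquad h_i=\max\{h_{i-1}+1,\ \log(i/w_{U_i}(n_i))\}.$$
For $n_i$ large enough, $t_i\ge t_{i-1}+1$ and $h_i\le t_i/i$. Define $R(t)=e^{-h_i}$ on $[t_i,t_{i+1})$. This is a subexponential rate, and (6) holds with $c=1$. By Lemma 4.2, no algorithm attains it. ∎

### E.2 Proof of Theorem 5.2

Call $K$ *finitely determined* if, for some $m$ and $C$,
$$\|\Delta_\theta-\Delta_{\theta'}\|_\infty\le C\,|p(\theta)-p(\theta')|_m\quad\text{for all }\theta,\theta'\in K.\tag{7}$$

**Decomposition.** We show that every analytic submanifold $M\subseteq\Omega$, including $\Omega$ itself, is a countable union of finitely determined sets. We use induction on $\dim M$. Dimension zero is trivial, and we may assume that $M$ is connected.

Identify $p_i$ with its mean, which is an analytic function. Let $k$ be the largest rank of the differential of $(p_1,\dots,p_m)$ on $M$, over all points and all $m$. Fix an $m$ that attains it, and let $M^\circ$ be the open set where the rank for this $m$ equals $k$.

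Near a point of $M^\circ$, choose $k$ of the functions $p_1,\dots,p_m$ with independent differentials, and call them $y$. Complete them to bi-Lipschitz coordinates $(y,z)$ that range over a box. By maximality of $k$, every $dp_i$ lies in the span of $dy$ throughout the box. Hence $p$ does not depend on $z$, and neither does $\Delta$. The Lipschitz assumption gives
$$\|\Delta_{(y,z)}-\Delta_{(y',z')}\|_\infty=\|\Delta_{(y,z)}-\Delta_{(y',z)}\|_\infty\le C\|y-y'\|_\infty.$$
So the box is finitely determined. Countably many such boxes cover $M^\circ$.

By the identity theorem, $M\setminus M^\circ$ has empty interior. In each connected analytic chart, it therefore lies in the zero set of a minor $f$ that is not identically zero. At a zero of $f$, consider a nonvanishing derivative of least order. This shows that the zero lies in one of the sets
$$\{\partial^\alpha f=0,\ \nabla\partial^\alpha f\ne0\},$$
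where $\alpha$ is a multi-index. These are countably many analytic submanifolds of lower dimension, so the induction hypothesis applies.

Finally, (7) passes to closures. Thus $\Theta$ is a countable union of closed finitely determined sets.

**(a).** Let $K\subseteq\Theta$ satisfy (7). Given $q$ and $t$, choose $\theta^\circ\in K$ that minimizes $|q-p(\cdot)|_m$ to within $t^{-1/2}$. For $\theta\in K$, put $u=|q-p(\theta)|_m$. Then
$$\|\Delta_\theta-\Delta_{\theta^\circ}\|_\infty\le C(2u+t^{-1/2}),\qquad D_m(q,\theta)\ge2u^2.\tag{8}$$
Using an optimal policy for $\theta^\circ$, we obtain
$$\Psi_{K,m}(t)\le\sup_{u\ge0}C(2u+t^{-1/2})e^{-2tu^2}=O(t^{-1/2}).$$
Theorem 3.2 now proves (a).

**(b).** Let $F$ be an $R$-obstruction. By Baire's theorem, some closed finitely determined set $K$ contains a portion of $F$. Replace $F$ by the closure of this portion. It is still an $R$-obstruction, and it lies in $K$.

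Given $q$, choose $\theta^\circ$ as above with $t=n$. By (3), (4) and (8), for every design $N$ and every $\theta\in K$,
$$\mathrm{KL}_N(p(\theta^\circ),\theta)\le C'\big(D_m(q,\theta)+1/n\big).$$
Apply Lemma 4.1 with the table $p(\theta^\circ)$, and take the supremum over $q$. For every portion $U$ of $F$,
$$W_U(n)\ge2^{-A}e^{-AC'}\Psi_{U,m}(AC'n).$$
Hence $W_U\lesssim R$ fails, and Lemma 4.2 applies. ∎

### E.3 Proof of Theorem 5.3

By (3) and (4), the linear model satisfies $D_m(p(\theta'),\theta)\le C\|\theta-\theta'\|^2$.

**(a).** Sufficiency is part of Theorem 5.1. Suppose now that exponential convergence holds for some fixed $\rho$ and $N$. By Theorem 5.1(a), continuity of $p$ and invariance under scaling, each $x\in\mathbb R^d$ has an open neighbourhood $O_x$ in which every point shares an optimal policy with $x$.

Call $y$ *generic* if $\langle\phi(s,a)-\phi(s,b),y\rangle\ne0$ whenever $\phi(s,a)\ne\phi(s,b)$. Generic points are dense. All optimal policies of a generic $y$ select the same features. The *cell* of $y$ is the closed convex cone on which those policies are optimal.

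A generic point $y$ lies in exactly one cell. That cell contains $O_y$, so it has nonempty interior, and generic points are dense in it. Consequently,
$$\text{every cell that meets }O_x\text{ contains }x.\tag{9}$$

If there are finitely many cells, they cover $\mathbb R^d$, and finitely many policies suffice. Suppose there are infinitely many. We construct affinely independent points $x_0,\dots,x_d$ that are all contained in infinitely many cells. Those cells then share a generic point, which is a contradiction.

Start with $x_0=0$. Suppose infinitely many cells contain $x_0,\dots,x_k$, where $k<d$. Let $x$ be the barycentre of these points and $W$ their affine hull. Choose $\delta>0$ so that the closed ball of radius $\delta$ about $x$ lies in $O_x$. Let $\Gamma$ be one of the cells.

We claim that
$$y\in\Gamma,\quad 0<\|y-x\|<\delta\quad\Longrightarrow\quad x+\delta\frac{y-x}{\|y-x\|}\in\Gamma.\tag{10}$$
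By density, it is enough to treat generic $y$. All but countably many points on the ray from $x$ through $y$ are then generic. Let $y'$ be such a point beyond $y$ and inside the ball. By (9), its cell contains $x$. By convexity it contains $y$, so it equals $\Gamma$. Since $\Gamma$ is closed, (10) follows.

The convex cone generated by $\Gamma-x$ contains the subspace $W-x$ and has nonempty interior. It therefore contains a unit vector $u_\Gamma$ orthogonal to $W-x$. By (10), $x+\delta u_\Gamma\in\Gamma$.

Let $x_{k+1}$ be a limit of these points along a sequence of distinct cells. Then $x_{k+1}\notin W$, and by (9) infinitely many of these cells contain it. This completes the induction.

**(b).** The upper bound is Theorem 5.2(a). Let $F$ be a closed ball of positive radius inside the given ball. Every portion $U$ of $F$ contains an open ball, and at some state $s$ no action is optimal throughout that ball.

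The ball contains a point $\theta_0$ at which two actions with different features are optimal at $s$. Otherwise the optimal feature would be locally constant, and hence constant, on the ball.

For each action $a$, choose $b$ optimal at $(s,\theta_0)$ with $z=\phi(s,b)-\phi(s,a)\ne0$. For large $t$, the point $\theta=\theta_0+t^{-1/2}z$ lies in $U$. It satisfies $\Delta_\theta(s,a)\ge t^{-1/2}\|z\|^2$ and $tD_m(p(\theta_0),\theta)=O(1)$. Hence $t^{-1/2}\lesssim\Psi_{U,m}$ for every $m$.

Suppose a rate $R'$ is attained for some fixed design. By Theorem 5.2(b), $F$ has an $R'$-easy portion. Therefore $t^{-1/2}\lesssim R'$.

**(c).** Let $\mathcal C$ be the middle-thirds Cantor set. The states are its bounded complementary intervals $I$, with lengths $w_I$ and midpoints $x_I$. Put
$$\phi(I,1)=\lambda(w_I)(1,-x_I),\qquad\phi(I,2)=0,$$
and let $\mathcal E$ consist of all $(I,1,2)$. The function $R_\lambda$ is a subexponential rate, since $u\lambda(u)e^{-tu^2}\le R_\lambda(t)\le t^{-1/2}$ for every $u\in(0,1]$.

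*Upper bound.* Define the compact sets
$$K_j=\{\theta\in\Theta:|\theta_2|\ge1/j,\ \theta_1/\theta_2\in\mathcal C\}.$$
Countably many policies suffice outside their union. Indeed, two policies handle $\theta_2=0$. Otherwise an optimal policy is determined by the sign of $\theta_2$ and by the half of an interval $I$, or the unbounded component of $\mathbb R\setminus\mathcal C$, that contains $\theta_1/\theta_2$. It remains to show that each $K_j$ is $R_\lambda$-easy.

The first two comparisons have linearly independent features, so $\|\theta-\theta'\|\le C|p(\theta)-p(\theta')|_2$. Given $q$, let $\theta^\circ\in K_j$ minimize $|q-p(\cdot)|_2$, and let $\pi$ be optimal for $\theta^\circ$. For $\theta\in K_j$, put $u=\|\theta-\theta^\circ\|\le2$. By (3), $D_2(q,\theta)\ge u^2/(2C^2)$.

Suppose $\pi(I)$ is suboptimal for $\theta$. Then $\theta_1-x_I\theta_2$ and $\theta^\circ_1-x_I\theta^\circ_2$ have opposite signs. Each has magnitude at least $w_I/(2j)$, and they differ by at most $\sqrt2u$. With $u'=\min(1,\sqrt2ju)$, this gives $w_I\le u'$ and
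$$\Delta_\theta(I,\pi(I))\le\sqrt2\,u\lambda(w_I)\le2\sqrt2\,u'\lambda(u').$$
Since $u\ge u'/(\sqrt2j)$, we conclude that $\Psi_{K_j,2}(t)\le2\sqrt2\,R_\lambda(t/(4C^2j^2))$.

*Lower bound.* Let $F=\{(x,1)/2:x\in\mathcal C\}$, and let $U$ be a portion of $F$. For every $k$ beyond some $k_0$, the set $U$ contains the two parameters $\theta^\pm$ corresponding to the endpoints of an interval $I$ of length $w=3^{-k}$. Each action at $I$ has gap $w\lambda(w)/4$ under one of them. Taking $q=p(\theta^+)$ gives
$$\Psi_{U,m}(t)\ge\tfrac14\sup_{k\ge k_0}3^{-k}\lambda(3^{-k})e^{-Ct9^{-k}}.$$

For large $t$, the supremum defining $R_\lambda$ may be restricted to $u\le3^{-k_0}$, because larger $u$ contribute only exponentially small terms. Rounding $u$ up to a power of $3$ gives $R_\lambda(9Ct)\le4\Psi_{U,m}(t)$ for all large $t$. As in (b), every rate $R'$ attained for a fixed design satisfies $R_\lambda\lesssim R'$. ∎

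## F Proofs of the Extensions

**Proof of Theorem 6.1.** The gaps are bounded by $2L/(1-\gamma)$. Successor sets are finite, so each iterate of value iteration is continuous in $\theta$ at every state. The iterates converge uniformly, and hence the gaps are continuous.

The proofs of Theorems 3.2, 4.3 and 4.4, and of the two sufficiency claims in Theorem 5.1(a), use only finite label sets, continuous label laws, bounded continuous gaps and Assumption 2.1. They therefore apply here.

The performance difference identity (Kakade and Langford 2002) states that
$$V_\theta^*(s)-V_\theta^\pi(s)=\mathbb E_\pi\Big[\sum_{h\ge0}\gamma^h\Delta_\theta(s_h,\pi(s_h))\,\Big|\,s_0=s\Big].$$
So the MDP regret lies between $\mathrm{Reg}_{\rho,\theta}(\pi)$ and $\ell_\theta(\pi)/(1-\gamma)$. Our lower bounds concern the first quantity, and our upper bounds control the second. ∎

**Proof of Theorem 7.1.** For $i\le n$ and $y\in\{0,1\}$, count the records equal to $(e_i,y)$. Replacing one record changes this vector by at most 2 in $\ell_1$. Add independent integer noise with $\mathbb P(z)\propto e^{-\varepsilon|z|/2}$ to each count. This geometric mechanism is $\varepsilon$-DP (Ghosh, Roughgarden, and Sundararajan 2009), and everything that follows is post-processing.

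Divide the noisy counts by $n$ and clip them to $[0,1]$, obtaining $Z_{i,y}$. Put $Z_{i,y}=0$ for $i>n$. With $c_\varepsilon=\min(1/2,\varepsilon/4)$, redefine
$$\hat N_i=Z_{i,0}+Z_{i,1},\qquad\hat p_i(y)=Z_{i,y}/\hat N_i,\qquad T_m=\frac{c_\varepsilon n}{2\kappa}\min_{i\le m}\hat N_i^2.$$
As before, $\hat p_i$ is uniform if $\hat N_i=0$.

Let $X_i=\max_y|Z_{i,y}-N_i\,p_i(\theta)(y)|$, so that $X_i\le1$. For $i\le n$ and $u\le1$, Hoeffding's inequality and the geometric tail give
$$\mathbb P(X_i>u)\le4e^{-nu^2/2}+4e^{-\varepsilon nu/4}\le8e^{-c_\varepsilon nu^2}.$$
The final bound also holds for $u>1$, where the probability is zero.

Let $p$ be the mean of $p_i(\theta)$. Then
$$|\hat N_i-N_i|\le2X_i,\qquad\hat N_i\|\hat p_i-p_i(\theta)\|=|(1-p)Z_{i,1}-pZ_{i,0}|\le X_i.$$
This proves (F1) and (F2).

By (3), $T_mD_m(\hat p,\theta)\le\frac12c_\varepsilon n\max_{i\le m}X_i^2$. For $n\ge m$, this exceeds $x$ with probability at most $8me^{-2x}$, which proves (F3).

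The upper bounds in Theorems 3.2 and 5.1(a) use the estimates only through (F1)–(F3) and the fact that $T_m\ge c'n$ when $\hat N_i\ge N_i/2$ for all $i\le m$. Both therefore hold for the private estimates. ∎
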